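# The Probability-Flow ODE Can Reverse What the Denoiser Knows: A Logarithmic Lower Bound for Trajectory-Based Covariance Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free posterior samplers need the distribution of the clean signal given a noisy state. A²PS shows that this distribution becomes Gaussian at small noise, and it estimates one scalar variance from the distance between denoiser outputs and the endpoints of generated trajectories. We show that, for deterministic trajectories, this estimate cannot in general be refined to individual directions, even with exact scores and exact integration. For every noise level and every $\varepsilon\in(0,1/2)$, we construct a smooth positive prior in dimension $e^{O(1/\varepsilon)}$. The denoiser recovers its first coordinate with relative squared error at most $\varepsilon$, while the probability-flow ODE returns the *negative* of that coordinate to the same accuracy. The calibrated variance can therefore exceed the true conditional variance by a factor of order $\log d$. This order is optimal among priors with finite moments and directions whose conditional variance is at least $e^{-d}$ times the noise variance.

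## 1 Introduction

In a noisy inverse problem, one observes a corrupted function of a signal $X\in\mathbb R^d$ and wants to sample the posterior. Diffusion and flow models supply the prior through its noisy versions $Y=X+\sqrt s\,Z$, where $Z$ is standard Gaussian. To use a measurement during generation, a sampler must approximate the law of $X$ given $Y$.

A²PS (Anonymous, 2027) proves that, for a fixed smooth positive prior, this law approaches a Gaussian as $s\to0$. The mean is the denoiser $\mu=\mathbb E[X\mid Y]$. The covariance is expensive, so the practical method estimates it offline. It runs the generative model from $Y$ to an endpoint $\Phi$ and averages $|\Phi-\mu|^2/d$ (its Equation 13). Its ablations show that replacing the full covariance by a scalar loses accuracy.

The same trajectories offer an apparent improvement at little cost: keep one average per coordinate, or keep the whole matrix
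$$\widehat\Sigma=\mathbb E\,(\Phi-\mu)(\Phi-\mu)^\top .\tag{1}$$
For the reverse SDE, $\Phi$ is a posterior sample, so $\widehat\Sigma$ equals $\Sigma=\mathbb E\operatorname{Cov}(X\mid Y)$. Flow models use the probability-flow ODE instead. Its endpoint has the right marginal law, and it also serves as a substitute for a posterior sample or mean in other solvers (Xu et al., 2024; Zhang et al., 2025). One might expect it at least to respect whatever $Y$ already determines about $X$.

We show that it need not. The ODE has no fresh randomness, so it can reuse one noise statistic to settle many successive uncertainties. Corrections that are independent under the posterior then acquire a common sign. We arrange $n$ such corrections in dimension $e^{O(n)}$, and together they carry a well-determined coordinate to its negative.

Our contributions are the following.

- For each noise level, we construct a smooth positive prior on which the exact ODE reverses a coordinate that the denoiser knows almost exactly.
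- We deduce that (1) can overstate a conditional variance by a factor $\Omega(\log d)$. A short converse shows that this is optimal for priors with finite moments and conditional variances of at least $se^{-d}$.
- On this prior, inserting (1) or its diagonal into A²PS, without rescaling, makes the squared score error in a measured coordinate $\Omega(\log d)$ times that of using no guidance.

## 2 Preliminaries

**Noisy states.** All priors in this paper have finite moments of every order. Let $W$ be a Brownian motion independent of $X$, put $Y(r)=X+W(r)$, and let $p_r$ be the density of $Y(r)$. After an affine rescaling, this is the Gaussian path of A²PS with $r=\rho_t^2$. We fix a starting level $s>0$ and write
$$\mu=\mathbb E[X\mid Y(s)],\qquad \Sigma=\mathbb E\operatorname{Cov}(X\mid Y(s)).$$
Subscripts on $X$, $\mu$ and $\Phi$ denote coordinates. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\|\cdot\|=\|\cdot\|_2$. All implied constants are absolute.

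**The probability flow.** The deterministic sampler (Song et al., 2021) solves
$$x'(r)=-\tfrac12\nabla\log p_r(x(r)),\qquad x(s)=Y(s),\tag{2}$$
toward $r=0$. Then $x(r)\sim p_r$, and $\Phi=\lim_{r\to0}x(r)$ has the law of $X$ (Appendix A.1). From now on, $\Phi$ and $\widehat\Sigma$ refer to this flow. We use the operators
$$\mathcal D=\partial_r-\tfrac12\nabla\log p_r\cdot\nabla,\qquad L=\Delta+\nabla\log p_r\cdot\nabla .$$
The first is the derivative along (2). A function has the same norm at $x(r)$ as at $Y(r)$, so estimates at fixed noise levels can be integrated along trajectories.

## 3 Limits of Trajectory-Based Calibration

(The proof of Proposition 3.3 is in Appendix A, that of Theorem 3.1 in Appendices B and C, and those of the corollaries in Appendix D.)

### 3.1 Endpoint Reversal

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every $s>0$ and $\varepsilon\in(0,1/2)$, there is a prior with a smooth, strictly positive density in dimension $d\le e^{C_0/\varepsilon}$ such that $X_1\sim\mathcal N(0,v)$ with $v\ge\varepsilon s/C_0$, and*
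$$\mathbb E(\mu_1-X_1)^2\le\varepsilon v,\qquad \mathbb E(\Phi_1+X_1)^2\le\varepsilon v.\tag{3}$$

This prior satisfies the regularity assumptions of A²PS. The reverse SDE, started from the same state, recovers $X_1$ with squared error at most $2\varepsilon v$.

The reversal extends to labels and to almost all coordinates at once. For an estimate $\widehat X$, define the standardized error
$$\operatorname{err}(\widehat X)=\frac1d\sum_{i=1}^d\frac{\mathbb E(\widehat X_i-X_i)^2}{\operatorname{Var}X_i}.$$
An independent prior sample has error $2$. No estimate with the law of $X$ has error above $4$.

**Corollary 3.2.** *Let $s>0$ and $\varepsilon\in(0,1/2)$.*

*(a) For the prior of Theorem 3.1, each of the events $\operatorname{sign}\mu_1=\operatorname{sign}X_1$ and $\operatorname{sign}\Phi_1=-\operatorname{sign}X_1$ has probability at least $1-2\varepsilon^{1/3}$.*

*(b) There is a smooth positive prior in dimension $e^{O(1/\varepsilon)}$ with $\operatorname{err}(\mu)\le2\varepsilon$ and $\operatorname{err}(\Phi)\ge4-8\sqrt\varepsilon$.*

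### 3.2 Optimality of the Dimension

An estimate needed for the construction also gives a converse.

**Proposition 3.3.** *For every prior with finite moments and every unit vector $u$ with $\delta=u^\top\Sigma u>0$,*
$$u^\top\widehat\Sigma u\le C\delta\,\log\bigl(1+d+\log(s/\delta)\bigr).$$

**Corollary 3.4.** *For every $s>0$ and all sufficiently large $d$,*
$$\sup\frac{u^\top\widehat\Sigma u}{u^\top\Sigma u}=\Theta(\log d),$$
*where the supremum is over priors on $\mathbb R^d$ with finite moments and unit vectors with $u^\top\Sigma u\ge se^{-d}$. As $\varepsilon\to0$, the smallest dimension of a prior with the properties in Theorem 3.1 is $e^{\Theta(1/\varepsilon)}$.*

### 3.3 Consequence for the Posterior Score

Take the prior of Theorem 3.1 and measure $y=X_1+\mathcal N(0,v)$, with independent measurement noise. Let $\mu^y=\mathbb E[X\mid Y(s),y]$. If the Gaussian surrogate of A²PS (its Equation 9) uses $\widehat\Sigma$ or its diagonal, the resulting estimate of $\mu^y_1$ is
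$$\tilde\mu_1=\mu_1+\frac{\widehat\Sigma_{11}}{\widehat\Sigma_{11}+v}\,(y-\mu_1).$$

**Corollary 3.5.** *If $\varepsilon\le1/16$, then*
$$\mathbb E(\tilde\mu_1-\mu_1^y)^2\ \ge\ \frac v{16}\ \ge\ \frac1{16\varepsilon}\,\mathbb E(\mu_1-\mu^y_1)^2 .$$

By Tweedie's formula, score errors are a fixed multiple of these errors in the mean. In the measured coordinate, calibrated guidance is thus $\Omega(\log d)$ times worse than the unguided prior score.

**Remark 3.6 (A common multiplier).** Append an independent $\mathcal N(0,V)$ coordinate. The flow in that coordinate is linear, and its calibrated-to-true variance ratio is $(\sqrt{1+s/V}-1)^2V/s\le s/(4V)$. A single prior can therefore have an arbitrarily small ratio in one coordinate and a ratio of order $\log d$ in another. No scalar multiplier corrects both.

### 3.4 The Construction

**Channels with separated rates.** We encode a bit by alternating parity and repetition. Each round nearly doubles the rate at which information about the bit grows as the noise decreases. Each round also brings the posterior mean of the bit closer to an eigenfunction of $L$, up to an error that we control. Many copies of such a code then give a readout $U_j\approx\theta_j+\sigma_j(r)\cdot\text{noise}$ of a real parameter $\theta_j$, and this readout moves under (2) as a Gaussian observation would. We build $n$ readouts, each resolving at least four times as fast as the previous one. The total dimension is $e^{O(n)}$.

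**A rotating statistic.** We give $\theta\in\mathbb R^n$ a Gaussian law that is almost flat except in the two statistics $\sum_j2^j\theta_j$ and $F=\beta\sum_j\theta_j$. The first coordinate of $X$ is a multiple of $F$.

The noise in the first statistic is dominated by the fastest unresolved readout. When that readout is resolved, the flow passes its standardized residual to the next one. Thus $F$ moves by order $\beta n$, although its posterior standard deviation is only $O(\beta\sqrt n)$. More precisely, the whitened pair of statistics rotates. We choose $\beta$ of order $1/n$ so that the angle is $\pi$.

## 4 Additional Related Work

**Flow endpoints as estimators.** A posterior sample has exactly twice the minimum mean squared error (Blau & Michaeli, 2018), and this holds in every direction. Ohayon et al. (2024) prove that a different flow, trained to start at the posterior mean, has total squared error no larger than that of a posterior sample. Beyler & Bach (2025) and Liang (2025) study the distributional accuracy of deterministic denoisers at small noise. Zilberstein et al. (2026) use flow maps as denoisers.

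The closest work on our question is Xu et al. (2024). For Gaussian mixtures, they give a positive lower bound on the posterior density at the ODE endpoint, and they argue that the endpoint approximates the dominant posterior mode at small noise. Corollary 3.2 shows that there is no such agreement uniformly over priors, at any fixed noise level.

**Rotation in heat-flow transport.** Up to rescaling, (2) defines the transport map of Kim & Milman (2012). Tanana (2021) and Lavenant & Santambrogio (2022) showed that heat-flow maps need not be optimal transport maps. Tanana's example uses noncommuting Gaussian covariances, which is also the source of our planar rotation. Here the rotation is a half turn, it acts on an almost determined coordinate, and it is produced by isotropic noise. We were also guided by the fact that many nearly lossless averaging operations can move a function a long way (Komisarski, 2017).

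**Recursive codes.** Parity and repetition are the two operations behind channel polarization (Arıkan, 2009). Sharpening a threshold by recursion near an unstable fixed point is the idea used by Valiant (1984). The additional ingredient here is the eigenfunction estimate in Lemma B.1, which gives control of ODE trajectories.

## 5 Discussion

Our prior depends on the starting noise level. The result therefore does not contradict the asymptotic Gaussianity theorem of A²PS, which fixes the prior first. It limits the directional refinement (1), and we claim no corresponding lower bound for the scalar average. The example is a worst case and gives no evidence about how often reversal occurs in image models. Calibration with reverse-SDE trajectories avoids the problem, since it gives $\Sigma$ exactly.

## 6 Conclusion

The exact probability flow preserves every marginal, yet it can reverse information that its starting point already contains. Reversal at relative accuracy $\varepsilon$, in the sense of Theorem 3.1, first becomes possible in dimension $e^{\Theta(1/\varepsilon)}$. We leave open the optimal dimension for reversing a binary label, and whether the restriction $u^\top\Sigma u\ge se^{-d}$ can be removed from Corollary 3.4.

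## References

Anonymous. A²PS: Solving noisy inverse problems via asymptotically accurate posterior sampling in diffusion and flow models. Submission to ICLR, 2027.

E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory*, 55, 2009.

E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. arXiv:2503.12966, 2025.

Y. Blau and T. Michaeli. The perception-distortion tradeoff. In *CVPR*, 2018.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354, 2012.

A. Komisarski. Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *Journal of Functional Analysis*, 273, 2017.

H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 133, 2022.

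T. Liang. Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025.

G. Ohayon, T. Michaeli, and M. Elad. Posterior-mean rectified flow: Towards minimum MSE photo-realistic image restoration. arXiv:2410.00418, 2024.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Communications in Contemporary Mathematics*, 23, 2021.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

T. Xu, Z. Zhu, J. Li, et al. Consistency model is an effective posterior sample approximation for diffusion inverse solvers. arXiv:2403.12063, 2024.

B. Zhang, W. Chu, J. Berner, C. Meng, A. Anandkumar, and Y. Song. Improving diffusion inverse problem solving with decoupled noise annealing. In *CVPR*, 2025.

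N. Zilberstein, M. Mardani, and S. Segarra. Flow map denoisers: Traversing the distortion-perception plane for inverse problems. arXiv:2606.19802, 2026.

## A Estimates Along the Flow

### A.1 Existence and Regularity

Put $Z=W(r)/\sqrt r$. Tweedie's formula gives $\nabla\log p_r(y)=-\mathbb E[Z\mid Y(r)=y]/\sqrt r$. By Bayes' rule and Jensen's inequality,
$$\log\mathbb E\bigl[e^{|Z|^2/2}\mid Y(r)=y\bigr]=-\log\bigl((2\pi r)^{d/2}p_r(y)\bigr)\le\frac{\mathbb E|y-X|^2}{2r}.$$
Hence the score grows at most linearly in $y$. Its derivatives are polynomials in conditional moments of $Z$, so they grow at most polynomially.

It follows that (2) has a unique solution on $(0,s]$. The heat equation is its continuity equation, so $x(r)\sim p_r$. The bound $\|x'(r)\|\le\frac12\sqrt{d/r}$ is integrable at $0$. Thus $x(r)$ converges almost surely and in $L^2$, and the limit has the law of $X$.

**Lemma A.1.** *Let $f$ be smooth, with $f$ and all its derivatives of polynomial growth, and put $f_r(y)=\mathbb Ef(y+W(s-r))$. Suppose that $\Lambda\ge1$ and*
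$$\mathbb E\operatorname{Var}\bigl(f(Y(s))\mid X\bigr)\le\delta,\qquad s\,\mathbb E|\nabla f(Y(s))|^2\le\Lambda\delta .$$
*Then $\int_0^s\|\mathcal Df_r\|\,dr\le3\sqrt{\delta\log(1+\Lambda)}$.*

*Proof.* Since $\partial_rf_r=-\frac12\Delta f_r$, we have $\mathcal Df_r=-\frac12Lf_r$. Both $f_r(Y(r))$ and $\nabla f_r(Y(r))$ are martingales. With $\mathcal E(r)=\mathbb E|\nabla f_r(Y(r))|^2$, the Itô isometry gives
$$\int_0^s\mathcal E\le\delta,\qquad \mathcal E'(r)=\mathbb E|\nabla^2f_r(Y(r))|_{\rm HS}^2\ge0 .$$
In particular, $\mathcal E(r)\le\delta/(s-r)$.

By Tweedie's formula, $Lf_r$ is the conditional expectation of $\Delta f_r-W(r)\cdot\nabla f_r/r$ given $Y(r)$. Gaussian integration by parts, conditionally on $X$, shows that the latter variable has second moment $\mathcal E/r+\mathcal E'$. Therefore $\|Lf_r\|\le\sqrt{\mathcal E/r}+\sqrt{\mathcal E'}$.

The first term has integral at most $\sqrt\delta\int_0^s dr/\sqrt{r(s-r)}=\pi\sqrt\delta$. For the second, take $\tau=s/\Lambda$. Cauchy–Schwarz and integration by parts give
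$$\Bigl(\int_0^s\sqrt{\mathcal E'}\Bigr)^2\le\log(1+\Lambda)\int_0^s(s-r+\tau)\,\mathcal E'\,dr\le\log(1+\Lambda)\,\bigl(\tau\mathcal E(s)+\delta\bigr)\le2\delta\log(1+\Lambda).$$
Adding the two bounds and dividing by two proves the lemma. ∎

### A.2 Proof of Proposition 3.3

Define $f$ by $f(Y(s))=u\cdot\mu$. Put $Z=W(s)/\sqrt s$ and
$$\xi=u\cdot(X-\mu)=-\sqrt s\,\bigl(u\cdot Z-\mathbb E[u\cdot Z\mid Y(s)]\bigr).$$
Then $\mathbb E\xi^2=\delta\le s$ and $\|\xi\|_4^2=O(s)$. Also $\mathbb E\operatorname{Var}(f\mid X)\le\delta$ and $\|f_0(X)-u\cdot X\|\le\sqrt\delta$.

We have $\sqrt s\,\nabla f=-\mathbb E[\xi Z\mid Y(s)]$. Split at $|Z|^2=t$ and use $\mathbb Ee^{|Z|^2/4}=2^{d/2}$ to obtain
$$s\,\mathbb E|\nabla f|^2\le\mathbb E\,\xi^2|Z|^2\le t\delta+O(s)\bigl(2^{d/2}e^{-t/8}\bigr)^{1/2}.$$
With $t=8d+16\log(s/\delta)$, Lemma A.1 applies with $\Lambda=O(d+\log(s/\delta))$. It gives $\|u\cdot\mu-f_0(\Phi)\|\le3\sqrt{\delta\log(1+\Lambda)}$. Since $\Phi$ has the law of $X$, we also have $\|f_0(\Phi)-u\cdot\Phi\|\le\sqrt\delta$. The triangle inequality finishes the proof. ∎

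## B Codes with Separated Rates

### B.1 Definitions

A *code* is a pair of distinct, finitely supported laws $P_+,P_-$ that are exchanged by a linear isometry. In this appendix, $\mathbb E$, $L$ and $\mathcal D$ refer to the prior $(P_++P_-)/2$ at noise level $r$. Let $p_\pm$ be the two noisy densities and $p$ their average. Define
$$m=\frac{p_+-p_-}{p_++p_-},\qquad \ell=\operatorname{artanh}m,\qquad \Gamma=|\nabla\ell|^2,\qquad a=\mathbb Em^2,\qquad k=\frac{\mathbb E|\nabla m|^2}{a}.$$
Both $p$ and $pm$ solve the heat equation. This and integration by parts give
$$\mathcal Dm=\tfrac12Lm,\qquad \frac{da}{dr}=\mathbb E[mLm]=-ka.\tag{4}$$
Put $Q=2\mathcal D\ell=Lm/(1-m^2)=L\ell-2m\Gamma$. Since $p=\sqrt{p_+p_-}\cosh\ell$,
$$Q+m\Gamma=\Delta\ell+\tfrac12\nabla\log(p_+p_-)\cdot\nabla\ell.\tag{5}$$

Let $R=Q+k\ell$, and call $\eta=\|R\|/(k\sqrt a)$ the *defect*. A code is *regular at $r$* if
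$$\|\ell\|_6\le2\sqrt a,\qquad\|\Gamma\|_3\le2ka,\qquad\eta\le1.$$

Under the isometry, $m,\ell,Q,R$ are odd and $\Gamma$ is even. Expectation under $p_+$ is $\mathbb E_+f=\mathbb E[(1+m)f]$, so it agrees with $\mathbb E$ on even functions. We use $|m|\le|\ell|$ and $|m-\ell|\le|\ell|^3/3$ without further comment.

The *parity* of several copies of a code draws uniform bits conditioned on their product, and encodes each bit independently. Its prior is the product prior, and its function $m$ is the product of the individual ones. The *$D$-fold repetition* is the pair $P_\pm^{\otimes D}$. Both operations produce codes.

### B.2 One Round

**Lemma B.1.** *There are absolute constants $c_0>0$ and $D_0$ such that the following holds. Let a code be regular at $r$, let $D\ge D_0$, and suppose $\omega:=a+Da^2\le c_0$. Take the parity of two copies and repeat it $D$ times. The resulting code is regular at $r$, with parameters*
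$$\bar a=Da^2(1+O(\omega)),\qquad\bar k=2k(1+O(\omega)),\qquad\bar\eta\le\tfrac34\eta+O(\omega).$$

*Proof.* Tildes refer to the parity code and bars to its repetition.

**Parity.** We have $\tilde m=m_1m_2$, so $\tilde a=a^2$ and $\tilde k=2k$. Write $\tilde\ell=\varphi(\ell_1,\ell_2)$, with partial derivatives $\varphi_1,\varphi_2$. Then
$$\varphi_1=\frac{m_2(1-m_1^2)}{1-m_1^2m_2^2}$$
lies between $m_2(1-m_1^2)$ and $m_2$. Integrating in the first variable gives
$$|\varphi|\le|\ell_1\ell_2|,\qquad|\varphi-\ell_1\varphi_1|\le|\ell_1|^3|\ell_2|.$$
The symmetric statements hold for $\varphi_2$. Since $\tilde\Gamma=\varphi_1^2\Gamma_1+\varphi_2^2\Gamma_2$ and $|\nabla\tilde m|^2=(1-\tilde m^2)^2\tilde\Gamma$, we obtain
$$\|\tilde\ell\|_6\le4a,\quad\|\tilde\Gamma\|_3\le16ka^2,\quad\mathbb E\tilde\ell^2=a^2(1+O(a^2)),\quad\mathbb E\tilde\Gamma=2ka^2(1+O(a^2)).\tag{6}$$

The flow of a product prior acts separately on the factors. Hence $\tilde Q=\varphi_1Q_1+\varphi_2Q_2$, and
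$$\tilde R=\varphi_1R_1+\varphi_2R_2+k(2\varphi-\ell_1\varphi_1-\ell_2\varphi_2).$$
The last term has norm $O(ka^2)$. Each of the first two has squared norm at most $a\|R\|^2$.

These two terms are nearly orthogonal. By (4),
$$\mathbb E[m(1-m^2)R]=k\,\mathbb E[m(1-m^2)\ell-m^2]=O(ka^2).$$
Also $|\mathbb Em^3R|\le\|\ell\|_6^3\|R\|=O(ka^2)$, so $\mathbb E[mR]=O(ka^2)$. The bound $|\varphi_1\varphi_2-m_1m_2|\le|m_1m_2|(m_1^2+m_2^2)$ and independence now give
$$\mathbb E[\varphi_1\varphi_2R_1R_2]=(\mathbb E[mR])^2+O(a^2\|R\|^2)=O(k^2a^4+a^2\|R\|^2).$$
Therefore
$$\|\tilde R\|\le2ka\bigl(\eta/\sqrt2+O(a)\bigr).\tag{7}$$

**Repetition.** Put $\alpha=Da^2$. We compute under $\mathbb E_+$, where the $D$ copies are independent. We have $\bar\ell=\sum_i\tilde\ell_i$ and $\bar\Gamma=\sum_i\tilde\Gamma_i$. The mean of $\bar\ell$ is $D\,\mathbb E[\tilde m\tilde\ell]=O(\alpha)$. Expanding moments of independent sums and using (6),
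$$\mathbb E\bar\ell^2=\alpha(1+O(\omega)),\qquad \mathbb E_+(\bar\ell-\mathbb E_+\bar\ell)^6\le\alpha^3\bigl(15+O(\omega+1/D)\bigr),$$
$$\mathbb E\bar\Gamma=2k\alpha(1+O(\omega)),\qquad\mathbb E\bar\Gamma^3\le(2k\alpha)^3\bigl(1+O(\omega+1/D)\bigr).$$
Now $\bar a=\mathbb E\bar\ell^2+O(\alpha^2)$ and $\bar k\bar a=\mathbb E\bar\Gamma+O(k\alpha^2)$, which gives the formulas for $\bar a$ and $\bar k$. Since $15^{1/6}<2$, the first two regularity conditions hold when $c_0$ is small and $D_0$ is large.

The right side of (5) is additive under repetition. Thus
$$\bar R=\sum_i\tilde R_i+\sum_i\tilde m_i\tilde\Gamma_i-\bar m\bar\Gamma+(\bar k-2k)\bar\ell .$$
By Hölder's inequality and the bounds above, the last three terms have norm $O(k\omega\sqrt\alpha)$. For the first,
$$\mathbb E_+\Bigl(\sum_i\tilde R_i\Bigr)^2\le D\|\tilde R\|^2+D^2(\mathbb E[\tilde m\tilde R])^2\le D(1+\alpha)\|\tilde R\|^2 .$$
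With (7), this gives $\bar\eta\le\eta/\sqrt2+O(\omega)$, which is at most $1$ for small $c_0$. ∎

### B.3 Iterating the Rounds

For a large integer $n$, put
$$T=\lceil\sqrt n\rceil,\qquad H=2^{4T^2},\qquad\text{so that}\quad 16^n\le H\le e^{O(n)}.$$

**Proposition B.2.** *For all large $n$, there are codes indexed by $j=1,\dots,n$ and levels $1/2<r_1<\dots<r_n<1$ with $a_j(r_j)=H^2a_j(1)$, such that on $[r_j,1]$:*

1. *the dimension of code $j$ and the quantities $1/a_j$, $\sup|\nabla m_j|$ and $k_j$ are at most $e^{O(n)}$;*
2. *$k_j\ge4k_{j-1}$ if $j\ge2$;*
3. *$\chi_j:=Lm_j+k_jm_j$ satisfies $\|\chi_j\|\le\eta_*k_j\sqrt{a_j}$, where $\eta_*=O((3/4)^T)$.*

*Proof.* Start with $P_\pm=\delta_{\pm h}$ on $\mathbb R$. Here $\ell(y)=hy/r$, $\Gamma=h^2/r^2$ and, by (5), $Q=-\ell/r-m\Gamma$. Uniformly on $[1/2,1]$,
$$a=\frac{h^2}r(1+O(h^2)),\qquad k=\frac1r(1+O(h^2)),\qquad\eta=O(h^2),$$
and $\|\ell\|_6/\sqrt a\to15^{1/6}$ as $h\to0$. Fix a sufficiently small absolute constant $h\le1/2$. This code is then regular on $[1/2,1]$, and $a_*=a(1)$ is small.

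**The tower.** Fix $j$. We perform $3j+T$ rounds, marking the level by a superscript $(l)$. Set
$$i(l)=(l-3j)_+,\qquad t_l=a_*2^{-i(l)},\qquad D_l=\bigl\lceil t_{l+1}/a^{(l)}(1)^2\bigr\rceil,$$
and use $D_l$ repetitions to pass from level $l$ to level $l+1$. Induction with Lemma B.1 at $r=1$ gives
$$t_l/2\le a^{(l)}(1)\le2t_l,\qquad D_l\,a^{(l)}(1)^2\le2t_{l+1},\qquad\frac1{8a_*}\le D_l\le\frac5{t_l}.$$
The top code therefore has dimension $e^{O(j+T^2)}=e^{O(n)}$.

**The window.** Let $g_l(r)=a^{(l)}(r)/a^{(l)}(1)=\exp\int_r^1k^{(l)}$. Let $r_j$ be the smallest $r\in[1/2,1]$ with $g_{3j+T}(r)\le2^{T/4}$. We claim that
$$g_l(r)\le2^{1+i(l)/4}\quad\text{for all levels }l\text{ and all }r\in[r_j,1].\tag{8}$$

At any $r$ where these inequalities hold, round $l$ has $\omega\le12a_*2^{-i(l)/2}$. Lemma B.1 then applies successively at all levels and gives $k^{(l+1)}\ge1.9\,k^{(l)}$. So if the inequalities hold on $[r,1]$ with $r\ge r_j$, then
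$$\log_2g_l(r)\le1.9^{-(T-i(l))}\,T/4\le(i(l)+1)/4 .$$
This is strictly stronger than (8). Continuity, starting from $r=1$, proves the claim.

The top rate is at least $1.9^T/2$ on $[r_j,1]$. For large $n$, it follows that $r_j>1/2$ and $g_{3j+T}(r_j)=2^{T/4}$.

Over the last $T$ rounds, $\eta^{(l+1)}\le\frac34\eta^{(l)}+O(2^{-i(l)/2})$. The top defect is therefore $O((3/4)^T)$, and the top value of $a$ obeys the same bound. Since
$$Lm+km=(1-m^2)R+k\bigl(m-(1-m^2)\ell\bigr)$$
has norm at most $(\eta+O(a))k\sqrt a$, the top code satisfies item 3.

**The final code.** Let code $j$ be the parity of $q=32T$ copies of the top code. This replaces $a$ by $a^q$ and $k$ by $qk$. Hence $a_j(r_j)/a_j(1)=H^2$ and $a_j\ge a_j(1)\ge e^{-O(n)}$. By (4), $\mathbb E[m(Lm+km)]=0$. The $q$ terms of the new residual are therefore orthogonal, and item 3 is preserved.

Every coordinate of a codeword is $\pm h$. Each partial derivative of $m_j$ is $1/r$ times the conditional covariance of the bit with one coordinate, so it is at most $h/r\le1$ in absolute value. This proves item 1.

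The towers for $j-1$ and $j$ share their first $3j-3$ rounds. In either tower, the last $T$ rounds multiply the rate by $2^Te^{O(a_*)}$. On the intersection of the two windows,
$$k_j/k_{j-1}\ge1.9^3e^{-O(a_*)}\ge4.$$
Each rate has integral $2\log H$ over its own window. This forces $r_{j-1}<r_j$ and proves item 2. ∎

## C Proof of Theorem 3.1

We first take $s=1$. Throughout, $n$ is sufficiently large.

### C.1 A Half Turn in the Plane

Using the codes of Proposition B.2, define on $[0,1]$
$$\sigma_j^2(r)=\frac{a_j(1)}{a_j(\max(r,r_j))}.$$
Then $\sigma_j=1/H$ on $[0,r_j]$ and $\sigma_j(1)=1$, with $(\sigma_j^2)'=k_j\sigma_j^2$ in between. For $0\le\beta\le100/n$, put
$$w_j=\begin{pmatrix}2^j\\\beta\end{pmatrix},\qquad K=I+\sum_j\sigma_j^2w_jw_j^\top,\qquad A=1+\sum_j4^j\sigma_j^2,\qquad B=\sum_j2^j\sigma_j^2 .$$
By Cauchy–Schwarz, $B/\sqrt A\le\sqrt n$. The Schur complement $\nu=K_{22}-\beta^2B^2/A$ lies in $[1,1+\beta^2n]$. It is nondecreasing in $r$, because $K$ is. The matrix
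$$M=\begin{pmatrix}A^{-1/2}&0\\-\beta B/(A\sqrt\nu)&\nu^{-1/2}\end{pmatrix}$$
satisfies $MKM^\top=I$.

Differentiating this identity shows that $-\frac12MK'M^\top$ is the symmetric part of $M'M^{-1}$. The matrix $M'M^{-1}$ is lower triangular, with second row $(2\Omega,\,-\nu'/(2\nu))$, where
$$\Omega=-\frac{\beta\sqrt A\,(B/A)'}{2\sqrt\nu}.$$
Consequently,
$$M'M^{-1}+\tfrac12MK'M^\top=\begin{pmatrix}0&-\Omega\\\Omega&0\end{pmatrix},\qquad|MK'K^{-1}e_2|\le2|\Omega|+\nu'/\nu .\tag{9}$$
The inequality uses $K^{-1}=M^\top M$ and $Me_2=\nu^{-1/2}e_2$.

**Lemma C.1.** *There is $\beta=\Theta(1/n)$ with $\int_0^1\Omega=\pi$ and $\int_0^1|\Omega|=O(1)$.*

*Proof.* Let $J=\int_0^1B'/\sqrt A$. Since $2^j/\sqrt A\le1/\sigma_j$, we have $J\le2n$.

Suppose $\sigma_j^2(r)\le1/4$. By item 2 of Proposition B.2, $\sigma_{j+t}^2\le\max(4^{-4^t},H^{-2})$ for $t\ge1$. Hence
$$A\le1+\sum_{i\le j}4^i+4^j\sum_{t\ge1}4^{t-4^t}+n4^nH^{-2}\le4^{j+1}.$$
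The $j$th summand of $B$ thus contributes at least $\frac12(\frac14-H^{-2})$ to $J$. So $J\ge n/10$.

Next,
$$-\sqrt A\,(B/A)'=\frac{BA'}{A^{3/2}}-\frac{B'}{\sqrt A},\qquad 0\le\frac{BA'}{A^{3/2}}=\frac{2B'}{\sqrt A}-2\Bigl(\frac B{\sqrt A}\Bigr)'.$$
The function $-\sqrt A\,(B/A)'$ therefore has integral $J+O(\sqrt n)$, and its absolute value has integral $O(n)$. It follows that
$$\int_0^1|\Omega|=O(\beta n),\qquad\int_0^1\Omega=\frac\beta2\bigl(J+O(\sqrt n)\bigr)+O(\beta^3n^2).$$
The last integral is continuous in $\beta$, vanishes at $0$, and is at least $5-o(1)$ at $\beta=100/n$. It equals $\pi$ at some intermediate value, and the first estimate forces that value to be of order $1/n$. ∎

Fix this $\beta$.

### C.2 The Prior

Let $\theta\in\mathbb R^n$ be Gaussian with density proportional to
$$\exp\Bigl(-\tfrac12|S|^2-\tfrac12H^{-2}|\theta|^2\Bigr),\qquad S=\sum_j\theta_jw_j,$$
and put $F=S_2$. Each $\theta_j$ has variance at most $H^2$.

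With $G=\sum_jw_jw_j^\top$, we have $\operatorname{Cov}S=G(G+H^{-2}I)^{-1}\preceq I$. The least eigenvalue of $G$ is at least $\det G/\operatorname{tr}G\ge\beta^2(n-4)/2$. Hence $\operatorname{Var}F\in[1/2,1]$.

For an integer $N$ chosen below, set
$$\lambda=n^{-1/2},\qquad\gamma_j=(Na_j(1))^{-1/2},\qquad b_j=\tfrac12\sin(2\gamma_j\theta_j).$$
The vector $X$ consists of the coordinate $X_1=\lambda F$ and of blocks indexed by $j\le n$ and $i\le N$. Given $\theta$, the blocks are independent, and block $(j,i)$ encodes a bit of mean $b_j$ with code $j$. Its noisy conditional density is thus $1+b_jm_j$ times the density under a uniform bit.

Call an error *negligible* if its norm is at most $e^{O(n)}N^{-1/2}$, uniformly in $j$ and $r\in[r_j,1]$. For example, $b_j/\gamma_j-\theta_j=O(\gamma_j^2|\theta_j|^3)$ is negligible. We take $N=\lceil e^{Cn}\rceil$, with $C$ so large that the negligible error in each estimate below is at most $H^{-2}$. The dimension of $X$ is then $e^{O(n)}$.

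### C.3 The Readouts

From here on, $\mathcal D$ refers to the full prior. Norms use the joint law of $(\theta,Y(r))$, and a hat denotes conditional expectation given $Y(r)$.

Let $m_{ji}$ and $\chi_{ji}$ be $m_j$ and $\chi_j$ evaluated on block $(j,i)$ of $Y(r)$. For $r\in[r_j,1]$, define
$$U_j=\frac1{N\gamma_ja_j}\sum_im_{ji}=\sigma_j^2\gamma_j\sum_im_{ji}.$$
For $r<r_j$, define $U_j(r,y)=\mathbb E\,U_j(r_j,y+W(r_j-r))$.

**Accuracy.** Given $\theta$, the $U_j$ are independent, with means $b_j/\gamma_j$ and variances at most $\sigma_j^2$. This is a direct computation for $r\ge r_j$, and it follows from conditional Jensen for $r<r_j$. Since $\sigma_j\ge1/H$, for all real $c_j$ and all $r\in[0,1]$,
$$\Bigl\|\sum_jc_j(U_j-\theta_j)\Bigr\|\le2\Bigl(\sum_jc_j^2\sigma_j^2\Bigr)^{1/2}.\tag{10}$$

**Motion inside the window.** Let $r\in(r_j,1)$. The full score is the posterior average of the scores given $\theta$. Its block $(j,i)$ is therefore the score of code $j$ plus $\mathbb E[b_j\nabla m_{ji}/(1+b_jm_{ji})\mid Y(r)]$. By (4),
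$$\mathcal DU_j=\frac{k_j}2U_j+\frac{\sum_i\chi_{ji}}{2N\gamma_ja_j}-\frac12\widehat V_j,\qquad V_j=\frac{b_j}{\gamma_j}\cdot\frac1{Na_j}\sum_i\frac{|\nabla m_{ji}|^2}{1+b_jm_{ji}} .$$

Given $\theta$, the variable $V_j$ has mean $k_jb_j/\gamma_j$. Its conditional standard deviation is at most $2|\theta_j|\sup|\nabla m_j|^2/(a_j\sqrt N)$. So $V_j-k_j\theta_j$ is negligible.

The function $\chi_j$ is odd and orthogonal to $m_j$. Given $\theta$, the $\chi_{ji}$ are therefore independent and centered, with variance $\|\chi_j\|^2$. Item 3 of Proposition B.2 yields
$$\Bigl\|\mathcal DU_j-\frac{k_j}2(U_j-\widehat\theta_j)\Bigr\|\le\tfrac12\eta_*k_j\sigma_j+H^{-2}.\tag{11}$$

**Motion after the window.** At $r_j$, we have $\mathbb E|\nabla U_j|^2=k_jH^{-2}$. By (10), $\mathbb E\operatorname{Var}(U_j\mid X)\le4H^{-2}$ there. Lemma A.1, with starting level $r_j$ and $\Lambda=e^{O(n)}$, gives
$$\int_0^{r_j}\|\mathcal DU_j\|\,dr=O(\sqrt n/H).\tag{12}$$

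**The posterior mean.** Let $r\in[r_j,1]$. The derivative in $\theta_j$ of the joint log density of $(\theta,Y(r))$ is
$$-w_j^\top S-H^{-2}\theta_j+\frac{\lambda\beta W_1(r)}r+\gamma_j\cos(2\gamma_j\theta_j)\sum_i\frac{m_{ji}}{1+b_jm_{ji}} .\tag{13}$$
Its conditional expectation given $Y(r)$ vanishes, because the posterior density of $\theta$ is smooth with Gaussian tails. To simplify the last term, write
$$\frac{m_{ji}}{1+b_jm_{ji}}=(m_{ji}-b_ja_j)-b_j\Bigl(\frac{m_{ji}^2}{1+b_jm_{ji}}-a_j\Bigr).$$

Given $\theta$, the expressions in the last bracket are independent, centered and bounded by $2$. Their contribution to (13) has norm $O(\gamma_j^2H\sqrt N)$, which is negligible. Also
$$\gamma_j\sum_i(m_{ji}-b_ja_j)=\sigma_j^{-2}(U_j-b_j/\gamma_j).$$
Replacing the cosine by $1$ and $b_j/\gamma_j$ by $\theta_j$ adds negligible errors. The last term of (13) is thus $\sigma_j^{-2}(U_j-\theta_j)$, up to a negligible error.

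For $r\in[r_1,1]$, set $\psi=\lambda\widehat{W_1(r)}/r$ and $u=\widehat S-\psi e_2$. Since $r\ge1/2$, we have $\|\psi\|\le2\lambda$ and $\|u\|\le2$. Taking the conditional expectation of (13) proves the first case of
$$\bigl\|U_j-\widehat\theta_j-\sigma_j^2w_j^\top u\bigr\|\le\begin{cases}2\sigma_j^2/H,&r\ge r_j,\\3/H,&r_1\le r<r_j.\end{cases}\tag{14}$$
The second case follows from (10), $\sigma_j=1/H$ and $|w_j|\le2^{n+1}$.

### C.4 The Flow Follows the Half Turn

Put $z=\sum_jU_jw_j$. Multiplying the expression in (14) by $w_j$ and summing gives, on $[r_1,1]$,
$$\|z-Ku-\psi e_2\|=O(n2^n/H).\tag{15}$$
By (11) and (14), the main term of $\mathcal Dz$ is $\frac12K'u$. Define the remainder $\mathcal R$ on $(0,1)$ by
$$\mathcal Dz=\tfrac12K'K^{-1}z+\mathcal R .$$
On $(0,r_1)$ we have $K'=0$, and only (12) contributes to $\mathcal R$. We bound $\int_0^1\|M\mathcal R\|\,dr$ in three parts.

- The term $-\frac12\psi K'K^{-1}e_2$ from (15) contributes $O(\lambda)$, by (9) and Lemma C.1.
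- Since $K\succeq\sigma_j^2w_jw_j^\top$, we have $\sigma_j|Mw_j|\le1$. The defects in (11) thus contribute at most $\sum_j\frac12\eta_*\int_{r_j}^1k_j=\eta_*n\log H=O(n^2(3/4)^{\sqrt n})$.
- The remaining errors are those in (12), (14) and (15), and the term $H^{-2}$ in (11). Both $M$ and $K^{-1}$ are contractions, $\int_{r_j}^1k_j\sigma_j^2\le1$, and $\int_0^1|K'|_{\rm op}\le\sum_j|w_j|^2=O(4^n)$. These errors contribute $O(n8^n/H)=O(n2^{-n})$.

The total is $O(n^{-1/2})$.

Let $\xi(r)=M(r)\,z(r,x(r))$. This is continuous on $[0,1]$ and piecewise differentiable on $(0,1]$. By (9),
$$\xi'=\begin{pmatrix}0&-\Omega\\\Omega&0\end{pmatrix}\xi+M\mathcal R .$$
The homogeneous equation is a rotation with total angle $\pi$. Variation of constants gives
$$\|\xi(0)+\xi(1)\|=O(n^{-1/2}).\tag{16}$$

It remains to identify the second coordinate, $(Mz)_2=\nu^{-1/2}(z_2-\beta Bz_1/A)$. By (10), $\|z_2-F\|\le2\beta\sqrt n$ and $\|z_1\|\le3\sqrt A$. Since $B/\sqrt A\le\sqrt n$ and $\nu=1+O(1/n)$,
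$$\|(Mz)_2(r,Y(r))-X_1/\lambda\|=O(n^{-1/2})\qquad\text{for all }r\in[0,1].\tag{17}$$

At $r=1$, this reads $\|\xi_2(1)-X_1/\lambda\|=O(n^{-1/2})$. The denoiser is the best estimate based on $Y(1)$, so it does at least as well. At $r=0$, the expression in (17) is a function of $X$ alone. Because $\Phi$ has the same law, $\|\xi_2(0)-\Phi_1/\lambda\|=O(n^{-1/2})$.

Combining these facts with (16) gives
$$\mathbb E(\mu_1-X_1)^2+\mathbb E(\Phi_1+X_1)^2=O(v/n),\qquad v=\lambda^2\operatorname{Var}F\ge\frac1{2n}.$$
Take $n=\lceil C/\varepsilon\rceil$ with $C$ large. Then (3) holds with $\varepsilon/2$ in place of $\varepsilon$, in dimension $e^{O(1/\varepsilon)}$.

### C.5 Smoothing and Rescaling

Replace $X$ by $Y(\tau)$ for a small $\tau>0$. This prior has a smooth, strictly positive density and a centered Gaussian first coordinate. Its noisy state at level $1-\tau$ is $Y(1)$, and its flow endpoint is $x(\tau)$.

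As $\tau\to0$, we have $Y(\tau)\to X$ and $x(\tau)\to\Phi$ in $L^2$. Hence (3) holds for small $\tau$. Multiplying all vectors by $\sqrt{s/(1-\tau)}$ changes the noise level to $s$ and preserves (3). ∎

## D Proofs of the Corollaries

We first note a consequence of (3). Since $\Phi_1-\mu_1=(\Phi_1+X_1)+(X_1-\mu_1)-2X_1$,
$$\Sigma_{11}\le\varepsilon v,\qquad\widehat\Sigma_{11}\ge4(1-\sqrt\varepsilon)^2v\ge v\quad\text{when }\varepsilon\le1/4.\tag{18}$$

**Corollary 3.2.** (a) The event $|X_1|\le\varepsilon^{1/3}\sqrt v$ has probability at most $\varepsilon^{1/3}$. By Chebyshev's inequality, each of $|\mu_1-X_1|$ and $|\Phi_1+X_1|$ exceeds this threshold with probability at most $\varepsilon^{1/3}$. A union bound gives each claim.

(b) Take the unsmoothed prior of Appendix C, of dimension $d$. Replace $X_1$ by $q=\lceil d/\varepsilon\rceil$ copies of $X_1/\sqrt q$. This is a linear isometric embedding. The denoiser and the flow act as before on its image, and both send the orthogonal complement to zero. Each copy therefore satisfies (3), with its own variance and with $\varepsilon/2$.

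After the smoothing and rescaling of Appendix C.5, at least a fraction $1-\varepsilon$ of the coordinates satisfy (3). On the others, the relative error of the denoiser is at most $1$. Thus $\operatorname{err}(\mu)\le2\varepsilon$ and $\operatorname{err}(\Phi)\ge(1-\varepsilon)(2-\sqrt\varepsilon)^2\ge4-8\sqrt\varepsilon$. ∎

**Corollary 3.4.** The upper bound on the supremum is Proposition 3.3. For the lower bound, apply Theorem 3.1 with $\varepsilon=C_0/\log d$, and append independent Gaussian coordinates to reach dimension $d$. By (18), $\widehat\Sigma_{11}/\Sigma_{11}\ge1/\varepsilon$.

This direction is admissible. The bound in Proposition 3.3 increases with $\delta$ on $(0,s]$. So $\Sigma_{11}<se^{-d}$ would imply $\varepsilon s/C_0\le v\le Cse^{-d}\log(1+2d)$, which fails for large $d$.

Finally, consider any prior with $v\ge\varepsilon s/C_0$ that satisfies (3). By (18) and Proposition 3.3,
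$$1\le C\varepsilon\log\bigl(1+d+\log(C_0/\varepsilon^2)\bigr).$$
For small $\varepsilon$, this forces $d\ge e^{c/\varepsilon}$. ∎

**Corollary 3.5.** By (18), the gain $\widehat\Sigma_{11}/(\widehat\Sigma_{11}+v)$ is at least $1/2$. The measurement noise is independent, so $\|y-\mu_1\|\ge\sqrt v$, and hence $\|\tilde\mu_1-\mu_1\|\ge\sqrt v/2$. Conditional Jensen gives $\|\mu_1^y-\mu_1\|\le\sqrt{\varepsilon v}\le\sqrt v/4$. The triangle inequality proves the first claimed bound, and $\|\mu_1^y-\mu_1\|^2\le\varepsilon v$ proves the second. ∎
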